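\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem,hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\half}{\tfrac12}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\lb}{\overline\lambda}
\newcommand{\vz}{v^{(0)}}
\newcommand{\Vf}{V^{\eps,\delta}}
\newcommand{\Ltx}{\mathcal{L}_{t,x}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\sE}{\mathscr{E}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
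\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{assump}[theo]{Assumption}
\newtheorem{rem}[theo]{Remark}

\begin{document}

\title{Portfolio Optimization Asymptotics to All Orders\\
in Multiscale Stochastic Factor Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Merton problem with general utility when the return and the
volatility of a stock depend on a fast and a slow factor, with time scales $\eps$
and $1/\delta$. For bounded Sharpe ratios, Fouque, Hu and Sircar proved that the
first-order value approximation and the zeroth-order strategy are accurate to
$\cO(\eps+\delta)$. For every $N$, we expand the value function with error
$\cO((\eps+\delta)^{(N+1)/2})$, uniformly up to the terminal time, and construct
a feedback strategy that loses only $\cO((\eps+\delta)^{N+1})$ against all
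admissible strategies. We assume that the utility has $3N+5$ derivatives with
polynomial bounds, that the fast factor mixes exponentially, and that the model
is smooth in the slow factor. The Sharpe ratio may be unbounded, subject to an
exponential moment condition, so Ornstein--Uhlenbeck and Heston-type factors are
covered. For smoother utilities we also identify the leading term of the loss.
\end{abstract}

\section{Introduction}

Merton \cite{Me69,Me71} solved the continuous-time investment problem for a stock
with constant return and volatility. When these quantities depend on untraded
factors, the market is incomplete and explicit solutions are rare. A practical
substitute is perturbation theory in the time scales of the factors \cite{FPSS}.

We consider a stock driven by a fast factor $Y$ and a slow factor $Z$, with time
scales $\eps$ and $1/\delta$. Fouque, Sircar and Zariphopoulou \cite{FSZ} formally
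derived first-order corrections to the value function and to the optimal
portfolio for general utilities. They justified the value expansion for power
utility and one factor, where the transformation of \cite{Za} linearizes the
problem. The papers \cite{FH17,Hu18,FH20} expand the value of the zeroth-order
strategy $\pi^{(0)}$ and compare it with restricted families of competitors. The
closest result to ours is due to Fouque, Hu and Sircar \cite[Theorem~2.1]{FHS}.
Using sub- and super-solutions, they prove
\begin{equation}\label{eq:FHS}
\Vf=\vz+\sqrt\eps\,v^{(1,0)}+\sqrt\delta\,v^{(0,1)}+\cO(\eps+\delta),
\qquad
\Vf-\EE\big[U(X_T^{\pi^{(0)}})\big]=\cO(\eps+\delta).
\end{equation}
Here the value $\Vf$ is taken over Markovian strategies, the utility $U$ is $C^9$,
and the Sharpe ratio and the solutions of twelve Poisson equations are bounded.

This paper extends both estimates in \eqref{eq:FHS} to every order, with no
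relation imposed between $\eps$ and $\delta$. If $U$ has $3N+5$ derivatives with
polynomial bounds, we expand $\Vf$ to order $N$ in $(\sqrt\eps,\sqrt\delta)$,
including the terminal layer. The corresponding strategy is optimal among all
admissible strategies up to $\cO((\eps+\delta)^{N+1})$, the square of the error in
the value expansion. In particular, the first-order corrected portfolio reduces
the loss to $\cO((\eps+\delta)^2)$. We also show that this strategy approximates
any optimal portfolio. With $6N+11$ derivatives we compute the leading term of
its loss, which proves that the second rate in \eqref{eq:FHS} is exact under
explicit nondegeneracy conditions.

For \eqref{eq:FHS} itself we need only $U\in C^8$, and our class of utilities
contains that of \cite{FHS}. Our conditions on the factors are of a different
kind. We require exponential mixing of $Y$, smoothness in $Z$ and an exponential
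moment bound. In return, neither the Sharpe ratio nor any Poisson solution has to
be bounded. This admits the Ornstein--Uhlenbeck and square-root factors of
\cite{KO,He}.

Several ingredients come from earlier work. Expansions with terminal layers are
known for linear pricing equations, to all orders with a fast factor \cite{KY}
and to second order with two scales \cite{FLS}. Kim and Lee \cite{KL} construct
higher-order layer correctors for fully nonlinear equations that are periodic and
uniformly parabolic, which our equation is not. The reduction of the Merton
equation to the heat equation is used in \cite{KZ,FHS}. Our upper bound rests on
convex duality \cite{KS}. Building a dual bound from an approximate policy is an
idea of Haugh, Kogan and Wang \cite{HKW}, and matching primal and dual bounds give
second-order expansions for small perturbations of the market price of risk in
\cite{LMZ,MS}. Here the Sharpe ratio oscillates with amplitude of order one.

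Section~\ref{sec:model} states the main theorem, constructs the expansion and
gives the assumptions and preliminary estimates. Section~\ref{sec:proof} proves
the theorem, and Section~\ref{sec:concl} concludes.

\section{The Multiscale Merton Problem}\label{sec:model}

The interest rate is zero, the horizon is $T$, and
\begin{align*}
\ud S_t&=\mu(Y_t,Z_t)S_t\ud t+\sigma(Y_t,Z_t)S_t\ud W_t,\\
\ud Y_t&=\eps^{-1}b(Y_t)\ud t+\eps^{-1/2}a(Y_t)\ud W^Y_t,\qquad
\ud Z_t=\delta c(Z_t)\ud t+\sqrt\delta\,g(Z_t)\ud W^Z_t.
\end{align*}
The factors take values in open intervals $\cY$ and $\cZ$. The Brownian pairs
$(W,W^Y)$, $(W,W^Z)$ and $(W^Y,W^Z)$ have constant correlations $\rho_1$, $\rho_2$
and $\rho_{12}$. We write $\lambda=\mu/\sigma$ for the Sharpe ratio and $\av{\cdot}$
for the average in $y$ under the invariant law $\Phi$ of $Y$. We put
$\lb=\av{\lambda^2}^{1/2}$ and $\widehat\lambda=\av\lambda$.

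If $\pi$ is the amount held in the stock and $h=\sigma\pi$ is the exposure, the
wealth satisfies $\ud X^\pi_u=h_u(\lambda\ud u+\ud W_u)$. We call $\pi$
\emph{admissible} if it is progressively measurable, $\int_t^Th_u^2\ud u<\infty$
and $X^\pi>0$. For the initial state $(X_t^\pi,Y_t,Z_t)=(x,y,z)$, let
\[
J(\pi)=\EE[U(X^\pi_T)],\qquad \Vf(t,x,y,z)=\sup_{\pi\text{ admissible}}J(\pi),
\]
where $J(\pi)=-\infty$ if the negative part is not integrable.

For $\alpha=(i,j)\in\{0,1,\dots\}^2$ we use the notation
\[
|\alpha|=i+j,\qquad \eta_\alpha=\eps^{i/2}\delta^{j/2},\qquad \eta=\sqrt{\eps+\delta}.
\]
Section~\ref{sec:exp} defines functions $V^{(\alpha)}$ and $h^{(\alpha)}$ that do
not depend on $(\eps,\delta)$. Their arguments are $(t,x,y,z)$ and a fast time $s$,
which is always evaluated at $s=(T-t)/\eps$. Each such function $F$ converges
exponentially as $s\to\infty$ to a limit denoted by $\overline F$. The same section
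defines the leading term $\vz$, a Gaussian integral operator $\cS$, and the
feedback strategy $\pi^{(N)}$. This strategy is
$\sigma^{-1}\sum_{|\alpha|\le N}\eta_\alpha h^{(\alpha)}$, cut off at extreme
levels of wealth.

\begin{theo}\label{thm:main}
Let $N\ge0$. Suppose that Assumption~\ref{as:U} holds with $r\ge3N+5$ and that
Assumption~\ref{as:model} holds. Let $\cK\subset(0,\infty)\times\cY\times\cZ$ be
compact and let $C_0>0$. There are $C,\eta_0>0$ such that the following hold for all
$t\in[0,T]$, all $(x,y,z)\in\cK$ and all $\eps,\delta>0$ with $\eta\le\eta_0$.
\begin{enumerate}[label=(\roman*)]
\item The value function satisfies
\[
\Big|\Vf-\sum_{|\alpha|\le N}\eta_\alpha V^{(\alpha)}\Big|\le C(\eps+\delta)^{(N+1)/2}.
\]
\item The strategy $\pi^{(N)}$ is admissible, and
\[
0\le\Vf-J(\pi^{(N)})\le C(\eps+\delta)^{N+1}.
\]
\item Let $\pi$ be admissible with $\Vf-J(\pi)\le C_0(\eps+\delta)^{N+1}$, for
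instance an optimal strategy. With $\pi^{(N)}$ evaluated along its own wealth, for
every $k\ge1$,
\[
\PP\bigg(\sup_{t\le u\le T}\big|X^\pi_u-X^{\pi^{(N)}}_u\big|
+\Big(\int_t^T\sigma^2(\pi_u-\pi^{(N)}_u)^2\ud u\Big)^{1/2}>k\eta^{N+1}\bigg)
\le\frac{C}{\sqrt k}.
\]
\item If $r\ge6N+11$, then, up to an error of at most $C\eta^{2N+3}$,
\[
\Vf-J(\pi^{(N)})=\frac12\,\cS\bigg[|\vz_{xx}|\,
\Big\langle\Big(\sum_{|\alpha|=N+1}\eta_\alpha\overline h{}^{(\alpha)}\Big)^2\Big\rangle\bigg](t,x,z).
\]
\end{enumerate}
\end{theo}

For fixed $t<T$ we may replace $V^{(\alpha)}$ by $\overline V{}^{(\alpha)}$ in (i),
which gives an ordinary asymptotic power series. Since $\pi^{(N)}$ is a feedback
strategy, the theorem also holds when the supremum is restricted to feedback
strategies. Part (i) with $N=1$ and part (ii) with $N=0$ are the two estimates in
\eqref{eq:FHS}; the cutoff is discussed in Remark~\ref{rem:cut}.

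\begin{cor}\label{cor:sharp}
Let Assumptions~\ref{as:U} and \ref{as:model} hold with $r\ge11$, and fix $(t,x,y,z)$
with $t<T$. Suppose that $U$ is not an affine function of $\log x$, that
$\lambda^2(\cdot,z)$ is not constant, and that $\rho_1\rho_2\,g(z)\lb'(z)\ne0$. Then
there is $C$ such that, for small $\eta$,
\[
C^{-1}(\eps+\delta)\le\Vf-J(\pi^{(0)})\le C(\eps+\delta).
\]
\end{cor}

\subsection{Methodology}

Under a feedback exposure $h$, the space-time generator of $(X,Y,Z)$ is
\[
Q^h=\partial_t+\eps^{-1}\cL_y+\sqrt{\delta/\eps}\,\cM_{yz}+\delta\cL_z
+h\,\cN\partial_x+\half h^2\partial_{xx},
\]
where
\begin{gather*}
\cL_y=b\,\partial_y+\half a^2\partial_{yy},\qquad
\cL_z=c\,\partial_z+\half g^2\partial_{zz},\qquad
\cM_{yz}=\rho_{12}\,ag\,\partial_{yz},\\
\cN=\lambda+\eps^{-1/2}\rho_1a\,\partial_y+\sqrt\delta\,\rho_2g\,\partial_z.
\end{gather*}
Put $A^h\Psi=\cN\Psi_x+h\Psi_{xx}$. The Hamilton--Jacobi--Bellman equation and its
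first-order condition read $Q^h\Psi=0$ and $A^h\Psi=0$. For any two exposures,
\begin{equation}\label{eq:quad}
Q^{h'}\Psi=Q^h\Psi+(h'-h)A^h\Psi+\half(h'-h)^2\Psi_{xx}.
\end{equation}
We construct a pair $(\Psi,h)$ with the following properties, where the error
terms may grow in $x$ and $y$:
\begin{enumerate}[label=(\textbf{R\arabic*})]
\item\label{R1} $\Psi=U$ at $t=T$;
\item\label{R2} $Q^h\Psi$ and its $x$-derivative are $\cO(\eta^{N+1})$;
\item\label{R3} $A^h\Psi$ is $\cO(\eta^{N+1})$.
\end{enumerate}
By \ref{R1} and \ref{R2}, the expected utility under $h$ is $\Psi+\cO(\eta^{N+1})$. By
\ref{R2} and \ref{R3}, the marginal utility $\Psi_x$ along the resulting wealth is
within $\cO(\eta^{N+1})$ of an exact deflator. That deflator bounds the expected
utility of every admissible strategy, and the duality gap is quadratic in the
discrepancy.

Thus $\Psi$ is evaluated along only one wealth process, which we can localize. We
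need no global super-solution, no concavity of $\Psi$ and no regularity of $\Vf$.

\subsection{The expansion to all orders}\label{sec:exp}

Let $I=(U')^{-1}$ and $\widetilde U(p)=\sup_{x>0}(U(x)-px)$, so that $\widetilde U'=-I$.
With $G$ standard normal and $G_u=\lb(z)\sqrt u\,G-\half\lb^2(z)u$, define
\[
\widetilde v(t,\xi,z)=\EE\big[\widetilde U(e^{\xi+G_{T-t}})\big],\qquad
H(t,\xi,z)=-e^{-\xi}\widetilde v_\xi=\EE\big[I(e^{\xi-G_{T-t}})\big].
\]
These functions solve
\begin{equation}\label{eq:heat}
\widetilde v_t+\half\lb^2(\widetilde v_{\xi\xi}-\widetilde v_\xi)=0,\qquad
H_t+\half\lb^2(H_{\xi\xi}+H_\xi)=0.
\end{equation}
The function $H$ decreases from $\infty$ to $0$ in $\xi$. Let $\Xi(t,x,z)$ be its
inverse in $\xi$. The Merton value with Sharpe ratio $\lb(z)$ is
\[
\vz(t,x,z)=\min_\xi\big(\widetilde v(t,\xi,z)+xe^\xi\big),\qquad\text{and}\quad \vz_x=e^{\Xi}.
\]
As in \cite{FSZ}, put
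\[
R=-\vz_x/\vz_{xx},\qquad D_k=R^k\partial_x^k,\qquad
\Ltx(\lambda)=\partial_t+\lambda^2\big(\half D_2+D_1\big),
\]
and let $\Gamma=D_1\vz$. In the coordinates $x=H(t,\xi,z)$ we have $R=-H_\xi$ and
$\vz=\widetilde v-\widetilde v_\xi$. The chain rule and \eqref{eq:heat} give
\begin{equation}\label{eq:coord}
D_1=-\partial_\xi,\qquad \Ltx(\lb)=\partial_t+\half\lb^2(\partial_{\xi\xi}-\partial_\xi)
\qquad\text{in these coordinates.}
\end{equation}
In particular $\Ltx(\lb)\vz=0$.

The recursion uses one solution operator for each time scale. Let $(\cP_s)$ be the
semigroup of $Y$ for $\eps=1$. For $f(t,x,z)$ and $F(t,x,z;s,y)$, set
\begin{align*}
\cS f(t,x,z)&=\int_t^T\EE\Big[f\big(u,H(u,\Xi(t,x,z)+G_{u-t},z),z\big)\Big]\ud u,\\
\cT F(t,x,z;s,y)&=\int_0^s\cP_{s-s'}\big[F(t,x,z;s',\cdot)\big](y)\ud s'.
\end{align*}
They solve $\Ltx(\lb)\cS f=-f$ and $(\cL_y-\partial_s)\cT F=-F$, with zero data at $t=T$
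and at $s=0$ respectively. In $\Ltx$, the derivative $\partial_t$ does not act on $s$.

Coefficients with a negative index are zero, and $(0)$ abbreviates $(0,0)$. Start from
$\vz$ and $F^{(0)}=0$. By induction on $|\alpha|$, for $\alpha=(i,j)$, define
\begin{align}
F^{(\alpha)}&=\Ltx(\lambda)w^{(i-2,j)}+\rho_1a\lambda D_1w_y^{(i-1,j)}
+\rho_2g\lambda D_1V_z^{(i,j-1)}+\cM_{yz}w^{(i-1,j-1)}\nonumber\\
&\quad+\cL_zV^{(i,j-2)}
-\frac12\sum_{\substack{\alpha_1+\alpha_2+\alpha_3=\alpha\\ \alpha_2,\alpha_3\ne0}}
V^{(\alpha_1)}_{xx}h^{(\alpha_2)}h^{(\alpha_3)},\label{eq:F}\\
v^{(\alpha)}&=\cS\av{\overline F{}^{(\alpha)}}\quad(\alpha\ne0),\qquad
V^{(\alpha)}=v^{(\alpha)}+w^{(i-2,j)},\label{eq:v}\\
w^{(\alpha)}&=\cT\big[\Ltx(\lambda)v^{(\alpha)}+F^{(\alpha)}\big],\label{eq:w}\\
h^{(\alpha)}&=-\frac1{\vz_{xx}}\bigg(\lambda V^{(\alpha)}_x+\rho_1a\,w^{(i-1,j)}_{xy}
+\rho_2g\,V^{(i,j-1)}_{xz}
+\sum_{\substack{\alpha_1+\alpha_2=\alpha\\ \alpha_1\ne0}}V^{(\alpha_1)}_{xx}h^{(\alpha_2)}\bigg).
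\label{eq:h}
\end{align}
The approximations of order $N$ are
\begin{equation}\label{eq:Psi}
\Psi_N=\sum_{|\alpha|\le N}\eta_\alpha\big(v^{(\alpha)}+\eps w^{(\alpha)}\big),\qquad
h_N=\sum_{|\alpha|\le N}\eta_\alpha h^{(\alpha)}.
\end{equation}
Let $\varphi(x)=U'(x)+1/U'(x)$. Fix a smooth $\chi$ with $\chi=1$ on $[0,1]$ and $\chi=0$
on $[2,\infty)$, and define
\begin{equation}\label{eq:pi}
\pi^{(N)}=\chi\big(\eta\varphi(x)\big)\,h_N/\sigma.
\end{equation}

The first terms are explicit. Let $\theta=-\int_0^\infty\cP_s(\lambda^2-\lb^2)\ud s$, so
that $\cL_y\theta=\lambda^2-\lb^2$, and let $B=\av{\lambda a\theta_y}$. We have
$\Ltx(\lambda)\vz=\half(\lambda^2-\lb^2)\Gamma$ and $\vz_z=(T-t)\lb\,\lb'\Gamma$. Moreover
$\Ltx(\lb)D_1\Gamma=0$ by \eqref{eq:coord}. The recursion therefore gives
\begin{gather*}
h^{(0)}=\lambda R,\qquad w^{(0)}=\half(\cP_s\theta-\theta)\Gamma,\\
V^{(1,0)}=v^{(1,0)}=-\half(T-t)\rho_1B\,D_1\Gamma,\qquad
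V^{(0,1)}=v^{(0,1)}=\half(T-t)^2\rho_2\,g\,\widehat\lambda\,\lb\,\lb'D_1\Gamma.
\end{gather*}
The last two are the corrections of \cite{FSZ,FHS}. The first corrections to the
exposure are
\begin{equation}\label{eq:h1}
\begin{aligned}
\vz_x\,\overline h{}^{(1,0)}&=\lambda(D_1+D_2)v^{(1,0)}-\half\rho_1a\theta_y\,D_1\Gamma,\\
\vz_x\,\overline h{}^{(0,1)}&=\lambda(D_1+D_2)v^{(0,1)}+(T-t)\rho_2\,g\,\lb\,\lb'D_1\Gamma.
\end{aligned}
\end{equation}

\subsection{Assumptions and preliminary estimates}

The letter $C$ denotes a positive constant that may change from line to line and may
also appear as an exponent. It never depends on $\eps$, $\delta$ or $t$. Bounds on
functions of $z$ are locally uniform in $z$, and we take $\eta\le1$.

\begin{assump}\label{as:U}
The utility $U$ belongs to $C^r(0,\infty)$ and satisfies $U'>0$, $U''<0$,
$U'(0+)=\infty$ and $U'(\infty)=0$. Moreover,
\[
\frac1{|I'(p)|}+\sum_{k=0}^{r-1}|I^{(k)}(p)|\le C(p+1/p)^C,\qquad p>0.
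\]
\end{assump}

Logarithmic and power utilities, and their finite positive combinations, satisfy this
for every $r$. The utilities of \cite{FHS} satisfy it with $r=9$. Indeed, for them $I$
is polynomially bounded, and $R_U=-U'/U''$ satisfies $|R_U^jR_U^{(j+1)}|\le C$ for
$0\le j\le6$; see \cite[Proposition~2.6]{FH20}. Hence
$\log|\frac{\mathrm d}{\mathrm d\xi}I(e^\xi)|$, whose derivative is $-R_U'(I(e^\xi))$, has
bounded derivatives of orders $1$ to $7$.

\begin{assump}\label{as:model}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item The functions $a>0$ and $b$ are locally Lipschitz, $c$ and $g$ are smooth, and
$\sigma>0$ is continuous. The factors never leave $\cY$ and $\cZ$. The Sharpe ratio is
smooth in $z$, each $\partial_z^k\lambda$, $k\ge0$, is locally Lipschitz in $(y,z)$, and
$\lambda(\cdot,z)\not\equiv0$ for every $z$.
\item The factor $Y$ has an invariant law $\Phi$. There is a continuous weight
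$\psi\ge1$ on $\cY$, with finite moments of all orders under $\Phi$, such that
$|\partial_z^k\lambda|\le C\psi^C$ for each $k$. For each $m$ there are $C,\gamma>0$ such
that, for all continuous $f$ with $|f|\le\psi^m$ and all $s>0$, we have
$\cP_sf\in C^1(\cY)$ and
\begin{equation}\label{eq:mix}
|\cP_sf-\av f|+\sqrt{s\wedge1}\,|a\,\partial_y\cP_sf|\le Ce^{-\gamma s}\psi^C.
\end{equation}
Also, for $\eps=1$ and $Y_0=y$, we have $\EE\sup_{s\le1}\psi(Y_s)^m\le C\psi(y)^C$.
\item For every $q>0$, the expectation $\EE\exp\big(q\int_0^T\lambda^2(Y_u,Z_u)\ud u\big)$
is bounded uniformly over compact sets of initial points and over all sufficiently
small $\eta$. The threshold for $\eta$ may depend on $q$.
\end{enumerate}
\end{assump}

Since $a>0$, the law $\Phi$ charges every open interval, so $\lb$ is positive and smooth.
Condition (c) is automatic for bounded $\lambda$. Splitting $[t,T]$ into intervals of
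length $\eps$ and using (b), we obtain, locally uniformly in $Y_t=y$,
\begin{equation}\label{eq:Ymom}
\sup_{t\le u\le T}\EE\,\psi(Y_u)^q\le C,\qquad
\EE\sup_{t\le u\le T}\psi(Y_u)^q\le C/\eps\qquad\text{for every }q\ge1.
\end{equation}

The next proposition gives conditions on the coefficients alone. For smooth $a$, the
normalization $a\equiv1$ is achieved by a change of the variable $y$.

\begin{prop}\label{prop:ex}
Suppose that Assumption~\ref{as:model}(a) holds with $a\equiv1$ and $b\in C^1$, and that
each $\partial_z^k\lambda$ grows at most polynomially in $y$. Suppose that for some $K>0$
and all $(y,z)$,
\[
b'\le K,\quad yb(y)\le K-\frac{y^2}{K},\quad |g|\le K,\quad zc(z)\le K(1+z^2),\quad
|\lambda|\le K(1+|y|+|z|).
\]
Then (b) and (c) hold with $\psi=1+y^2$.
\end{prop}

\begin{proof}
For (b), take $\eps=1$. We have $\cL_y\psi^m\le C-\psi^m/C$, so
$\cP_s\psi^m\le e^{-s/C}\psi^m+C$. The maximal bound follows from It\^o's formula and the
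Burkholder--Davis--Gundy (BDG) inequality.

Drive two copies of $Y$ by $W^Y$ and $-W^Y$ until they meet. Their distance $d_s$ has
drift at most $Kd_s$ and diffusion coefficient $2$. They therefore meet before time $1$
with probability bounded below, uniformly over bounded sets of starting points. Harris'
theorem \cite[Theorem~1.5]{HMS} states that such a uniform overlap of transition laws on
the sublevel sets of a Lyapunov function $\psi$ yields a unique invariant law, with
$\|\cP_s(y,\cdot)-\Phi\|_{TV}\le Ce^{-\gamma s}\psi(y)$. The drift bound gives
$\av{\psi^m}<\infty$, and
\[
|\cP_sf-\av f|\le C\|\cP_s(y,\cdot)-\Phi\|_{TV}^{1/2}\big(\cP_sf^2+\av{f^2}\big)^{1/2}.
\]
This bounds the first term in \eqref{eq:mix}.

The derivative of $Y_u$ in its starting point is $Y'_u=\exp\int_0^ub'(Y)\le e^{Ku}$. For
$f\in C_c^\infty(\cY)$, the process $(\partial_y\cP_{s-u}f)(Y_u)Y_u'$ is thus a bounded
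martingale. It\^o's isometry gives the Bismut--Elworthy--Li formula \cite{EL}
\[
\partial_y\cP_sf=s^{-1}\,\EE\Big[f(Y_s)\int_0^sY'_u\ud W^Y_u\Big],
\]
which extends by approximation to continuous $f$ of polynomial growth. Hence
$|\partial_y\cP_sf|\le Cs^{-1/2}(\cP_sf^2)^{1/2}$ for $s\le1$. For $s>1$, apply this at
time $1$ to $\cP_{s-1}f-\av f$. This proves \eqref{eq:mix}.

For (c), It\^o's formula for $\eps Y^2$ gives
\[
2q\int_0^TY^2\ud u\le C+L_T,\qquad L=2qK\sqrt\eps\int Y\ud W^Y.
\]
If $2qK^2\eps\le1$, then $\half\av L_T\le q\int_0^TY^2\ud u$. Therefore
$q\int_0^TY^2\ud u\le C+L_T-\half\av L_T$, and $\EE\exp(q\int_0^TY^2\ud u)\le e^C$.
For small $\delta$, It\^o's formula for $(T-u)(1+Z_u^2)$ gives
\[
\half\int_0^T(1+Z^2)\ud u\le T(1+z^2)+2\sqrt\delta\int_0^T(T-u)g(Z)Z\ud W^Z,
\]
and the same argument applies. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{rem}
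The proposition covers Ornstein--Uhlenbeck factors with $\lambda=y+z$, a two-scale
version of \cite{KO}. It also covers a square-root variance with drift $k_1(k_2-\upsilon)$
and volatility $k_3\sqrt\upsilon$, where $k_i>0$ and $2k_1k_2\ge k_3^2$, and with Sharpe
ratio proportional to $\sqrt\upsilon$. In the variable $y=2\sqrt\upsilon/k_3$, the drift
is $b(y)=(2k_1k_2/k_3^2-\half)/y-k_1y/2$.

The linear growth of $\lambda$ cannot be raised to a higher power. Take an
Ornstein--Uhlenbeck factor with $\rho_1=0$, and let $\lambda=|y|^p$ with $p>1$ and
$U=2\sqrt x$. The exposure $2\lambda X$ has expected utility
$2\sqrt x\,\EE\exp(\half\int_t^T\lambda^2\ud u)$. This is infinite for $t<T$, by Jensen's
inequality and the Gaussian law of $\int_t^TY\ud u$.
\end{rem}

We now show that the recursion is well defined. Let $\omega(x,y)=\varphi(x)\psi(y)$. A
\emph{slow derivative} $\partial=\partial_t^{n_1}\partial_x^{n_2}\partial_z^{n_3}$ has
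\emph{degree} $2n_1+n_2+n_3$. Let $\cA^k$ be the set of functions
\[
F=\overline F(t,x,z;y)+\widetilde F(t,x,z;s,y),\qquad s\ge0,
\]
such that, for some $\gamma>0$ and every slow derivative of degree at most $k$:
\begin{itemize}
\item $\partial\overline F$ and $\partial\widetilde F$ are continuous, and for $s>0$ they
are locally H\"older in $(s,y)$, locally uniformly in $(t,x,z)$;
\item $|\partial\overline F|+e^{\gamma s}|\partial\widetilde F|\le C\omega^C$.
\end{itemize}
Let $\cA^k_0$ consist of the elements that do not depend on $(s,y)$. Both sets are
algebras, $\lambda,c,g\in\cA^k$ for all $k$, and $F\mapsto\av{\overline F}$ maps $\cA^k$
into $\cA_0^k$.

\begin{lem}\label{lem:S}
We have $x+|U(x)|\le C\varphi^C$ and
\begin{equation}\label{eq:equiv}
\big|\log U'(x)-\log\vz_x\big|\le\half\big|\log\vz_x\big|+C.
\end{equation}
Moreover $\vz\in\cA^r_0$, and $R$, $1/\vz_x$ and $1/\vz_{xx}$ belong to $\cA_0^{r-2}$. If
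$f\in\cA^k_0$ with $2\le k\le r-1$, then $\cS f\in\cA_0^k$ and $\Ltx(\lb)\cS f=-f$.
\end{lem}

\begin{proof}
The first bound follows from $x=I(U'(x))$ and $U(x)=\widetilde U(U'(x))+xU'(x)$.

Differentiate $\widetilde v$ and $H$ under the expectation in $\xi$ and $z$, and use
\eqref{eq:heat} for the $t$-derivatives. The derivatives of $\widetilde v$ up to degree $r$,
and those of $H$ up to degree $r-1$, are then continuous and bounded by $Ce^{C|\xi|}$. The
lower bound on $|I'|$ gives $-H_\xi\ge e^{-C|\xi|}/C$.

Let $\iota(\xi)=I(e^\xi)$. We claim that, for large $|\xi|$,
\[
\iota(\xi+|\xi|/2)\le H(t,\xi,z)\le\iota(\xi-|\xi|/2).
\]
The event $\{|G_{T-t}|\le|\xi|/4\}$ has probability at least $\half$. On it,
$\iota(\xi-G_{T-t})$ lies between the two bounds, at distance at least $e^{-C|\xi|}/C$ from
each. The complement contributes at most $Ce^{C|\xi|-\xi^2/C}$ to either expected
difference, which proves the claim. Since $\iota(\log U'(x))=x=H(t,\Xi,z)$, we obtain
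\eqref{eq:equiv} for large $|\Xi|$. Monotonicity gives it for the remaining values.

By \eqref{eq:equiv}, each of $\varphi(x)$ and $e^{|\Xi|}$ is bounded by a constant times a
power of the other. The derivatives of $\Xi$ are polynomials in $1/H_\xi$ and derivatives of
$H$ of no higher degree. So for $k\le r-1$, a function belongs to $\cA^k_0$ exactly when,
in the coordinates $(t,\xi,z)$, its derivatives up to degree $k$ are continuous and bounded
by $Ce^{C|\xi|}$. The claims on $\vz$ and $R$ now follow from the identities
\[
\vz_x=e^\xi,\quad \vz_t=\widetilde v_t,\quad \vz_z=\widetilde v_z,\quad R=-H_\xi,\quad
1/\vz_{xx}=e^{-\xi}H_\xi,\qquad\text{at }\xi=\Xi.
\]
By \eqref{eq:coord}, $\cS$ is Duhamel's formula for the heat equation in these coordinates.
Its $\xi$- and $z$-derivatives can be taken under the expectation, and its $t$-derivatives
are given by the equation.
\end{proof}

\begin{lem}\label{lem:T}
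Let $F\in\cA^k$ with $\av{\overline F}=0$, and let $w=\cT F$. Then $w,aw_y\in\cA^k$. For each
slow derivative of degree at most $k$, the functions $\partial_s\partial w$ and
$\partial_{yy}\partial w$ are continuous for $s>0$, and
$(\cL_y-\partial_s)\partial w=-\partial F$.
\end{lem}

\begin{proof}
Slow derivatives commute with $\cT$ and $\av\cdot$ by dominated convergence, so it suffices
to treat $k=0$. Write $w=\overline w+\widetilde w$, where
\begin{align*}
\overline w&=\int_0^\infty\big(\cP_{s'}\overline F+\av{\widetilde F(s')}\big)\ud s',\\
\widetilde w&=\int_0^s\big(\cP_{s-s'}\widetilde F(s')-\av{\widetilde F(s')}\big)\ud s'
-\int_s^\infty\big(\cP_{s'}\overline F+\av{\widetilde F(s')}\big)\ud s'.
\end{align*}
By \eqref{eq:mix}, $|\overline w|+|a\overline w_y|\le C\omega^C$. Since
\[
\int_0^s\big(1+(s-s')^{-1/2}\big)e^{-\gamma(s-s')}e^{-\gamma s'}\ud s'\le Ce^{-\gamma s/2},
\]
we also have $|\widetilde w|+|a\widetilde w_y|\le Ce^{-\gamma s/2}\omega^C$ for some
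$\gamma>0$. Similarly $|w|+|aw_y|\le C\sqrt s\,\omega^C$ for $s\le1$. Dominated convergence
and the gradient bounds show that $w$ and $\overline w$ are jointly continuous.

For $\eps=1$, the Markov property makes $w(s-u,Y_u)+\int_0^uF(s-u',Y_{u'})\ud u'$ a
martingale. On any compact rectangle in $(0,\infty)\times\cY$, the function $w$ therefore
equals the classical solution of $(\cL_y-\partial_s)w=-F$ with the same boundary values.
Likewise $\cL_y\overline w=-\overline F$. The interior Schauder estimates
\cite[Chapter~3]{Fr} bound the local H\"older norms of $w_s$, $w_y$, $w_{yy}$ and
$\overline w_y$, locally uniformly in $(t,x,z)$. By the Arzel\`a--Ascoli theorem, these
derivatives are jointly continuous for $s>0$.
\end{proof}

\begin{prop}\label{prop:res}
Let $r\ge3N+5$. For $|\alpha|\le N$, the recursion \eqref{eq:F}--\eqref{eq:h} is well
defined, and
\begin{equation}\label{eq:reg}
v^{(\alpha)},V^{(\alpha)}\in\cA^{r-3|\alpha|},\qquad
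w^{(\alpha)},\ aw_y^{(\alpha)},\ h^{(\alpha)}\in\cA^{r-3|\alpha|-2}.
\end{equation}
The pair $(\Psi,h)=(\Psi_N,h_N)$ satisfies $\Psi=U$ at $t=T$, and for $t<T$,
\begin{equation}\label{eq:res}
|Q^h\Psi|+|\partial_x(Q^h\Psi)|+|A^h\Psi|\le C\eta^{N+1}\omega^C.
\end{equation}
\end{prop}

\begin{proof}
For $\alpha=0$, \eqref{eq:reg} follows from Lemmas~\ref{lem:S} and \ref{lem:T}. Let
$n=|\alpha|\ge1$, and assume \eqref{eq:reg} at lower orders. The six terms in \eqref{eq:F}
belong to $\cA^{r-3n+l}$ with $l=2,0,1,3,4,1$ respectively. Thus
$F^{(\alpha)}\in\cA^{r-3n}$, and $v^{(\alpha)}\in\cA_0^{r-3n}$ by Lemma~\ref{lem:S}. The
argument of $\cT$ in \eqref{eq:w} equals
\[
(\lambda^2-\lb^2)\big(\half D_2+D_1\big)v^{(\alpha)}+F^{(\alpha)}-\av{\overline F{}^{(\alpha)}}.
\]
It belongs to $\cA^{r-3n-2}$ and its limit has mean zero, so Lemma~\ref{lem:T} applies. The
claims on $V^{(\alpha)}$ and $h^{(\alpha)}$ follow from their definitions.

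The terminal condition holds because $v^{(\alpha)}=0$ at $t=T$ for $\alpha\ne0$, and
$w^{(\alpha)}=0$ at $s=0$.

Write $\Psi=v+\eps w$, with $v=\sum\eta_\alpha v^{(\alpha)}$ and
$w=\sum\eta_\alpha w^{(\alpha)}$. For $|\alpha|\le N$, the coefficient of $\eta_\alpha$ in
$\Psi$ is $V^{(\alpha)}$. Direct substitution gives
\begin{align}
A^h\Psi&=\lambda\Psi_x+\sqrt\eps\,\rho_1aw_{xy}+\sqrt\delta\,\rho_2g\Psi_{xz}+h\Psi_{xx},\nonumber\\
Q^{\lambda R}\Psi&=(\cL_y-\partial_s)w+\Ltx(\lambda)\Psi+\sqrt\eps\,\rho_1a\lambda D_1w_y
+\sqrt\delta\,\rho_2g\lambda D_1\Psi_z\nonumber\\
&\quad+\sqrt{\eps\delta}\,\cM_{yz}w+\delta\cL_z\Psi.\label{eq:Q0}
\end{align}
By \eqref{eq:quad} with $h'=\lambda R$,
\[
Q^h\Psi=\Big[Q^{\lambda R}\Psi-\half(h-\lambda R)^2\Psi_{xx}\Big]+(h-\lambda R)A^h\Psi.
\]
All these expressions are polynomials in $(\sqrt\eps,\sqrt\delta)$. Their coefficients lie
in $\cA^1$, by \eqref{eq:reg}, the equation for $w^{(\alpha)}$, and $r-3N-2\ge3$. For
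$|\alpha|\le N$, the coefficient of $\eta_\alpha$ in $A^h\Psi$ vanishes by \eqref{eq:h}. The
coefficient in the square bracket is
$(\cL_y-\partial_s)w^{(\alpha)}+\Ltx(\lambda)v^{(\alpha)}+F^{(\alpha)}$, which vanishes by
\eqref{eq:w}. Only monomials of total degree at least $N+1$ remain, and \eqref{eq:res} follows.
\end{proof}

\section{Proof of the Main Theorem}\label{sec:proof}

Fix $N$ and the compact set $\cK$. We write $h=h_N$, $\Psi=\Psi_N=v+\eps w$ and
$X=X^{\pi^{(N)}}$. Choose an open interval $\cZ_0$ that is relatively compact in $\cZ$ and
contains the projection of $\cK$. Pointwise bounds are used only on the closure of $\cZ_0$.
We write $\cO(\eta^\infty)$ for a quantity that is $\cO(\eta^q)$ for every $q$. Each estimate
holds for sufficiently small $\eta$, uniformly over $t\in[0,T]$ and $(x,y,z)\in\cK$.

The coefficients of the wealth equation under \eqref{eq:pi} are $C^1$ in $x$. They vanish
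outside the compact interval $\{\varphi\le2/\eta\}$, and their Lipschitz constants are
bounded along each path of $(Y,Z)$. The equation therefore has a unique solution, which stays
in that interval. So $\pi^{(N)}$ is admissible, and Lemma~\ref{lem:S} gives
\begin{equation}\label{eq:crude}
X_u+|U(X_u)|\le C\eta^{-C},\qquad t\le u\le T.
\end{equation}

\subsection{Localization}

Where $\Psi_x/\vz_x\in[\half,2]$, define
\[
\beta=\frac{Q^h(\Psi_x)}{\Psi_x},\qquad \kappa=\frac{A^h\Psi}{\Psi_x},\qquad
\nu_1=\frac{\sqrt\eps\,aw_{xy}}{\Psi_x},\qquad \nu_2=\frac{\sqrt\delta\,g\Psi_{xz}}{\Psi_x}.
\]
Note that $Q^h(\Psi_x)=\partial_x(Q^h\Psi)-h_xA^h\Psi$. By Lemma~\ref{lem:S} and
Proposition~\ref{prop:res}, we can fix $m\ge1$ such that
\begin{equation}\label{eq:ratio}
|\Psi_x/\vz_x-1|\le C(\eta\varphi^m+\eps\omega^m),
\end{equation}
and such that, where $\Psi_x/\vz_x\in[\half,2]$,
\begin{equation}\label{eq:coef}
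|\beta|+|\kappa|+|\lambda\kappa|+\kappa^2\le C\eta^{N+1}\omega^m,\qquad
\nu_1^2+\nu_2^2\le C\eta^2\omega^m.
\end{equation}
The term $\eta\varphi^m$ in \eqref{eq:ratio} has no factor $\psi$, because $v$ does not depend
on $y$. This is what allows an arbitrary ratio $\eps/\delta$.

Write $\omega_u=\omega(X_u,Y_u)$. Let $\tau$ be the minimum of $T$ and the first time $u\ge t$
at which one of the following occurs:
\begin{equation}\label{eq:tau}
Z_u\notin\cZ_0,\qquad \varphi(X_u)^m\ge\eta^{-1/2},\qquad \psi(Y_u)^m\ge\eps^{-1/2},\qquad
\eta\int_t^u\omega_{u'}^m\ud u'\ge1.
\end{equation}
On $[t,\tau]$ the cutoff in \eqref{eq:pi} equals $1$. Since $\sqrt\eps\le\eta$, the right side
of \eqref{eq:ratio} is at most $C\sqrt\eta$ there, so \eqref{eq:coef} applies.

Let $P_u=\Psi_x(u,X_u,Y_u,Z_u)$ for $u\le\tau$, and
\[
M_u=\int_t^{u\wedge\tau}\Big(\nu_1\ud(W^Y-\rho_1W)+\nu_2\ud(W^Z-\rho_2W)\Big),
\qquad\text{so that }\av{M,W}=0.
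\]
Since $v,w,aw_y\in\cA^3$, Lemma~\ref{lem:T} allows us to apply It\^o's formula to $\Psi_x$
before time $T$, and then up to $T$ by continuity. On $[t,\tau]$ this gives
\begin{equation}\label{eq:P}
\frac{\ud P}{P}=\beta\ud u+(\kappa-\lambda)\ud W+\ud M.
\end{equation}
With $\sE$ denoting the stochastic exponential, define on the whole of $[t,T]$
\begin{equation}\label{eq:Lambda}
\Lambda=P_t\,\sE\Big(-\int_t^\cdot\lambda\ud W+M\Big).
\end{equation}

\begin{lem}\label{lem:loc}
For every real $q$,
\begin{equation}\label{eq:mom}
\EE\sup_{u\le\tau}P_u^q+\EE\sup_{u\le T}\Lambda_u^q+\EE\sup_{u\le\tau}\varphi(X_u)^q
+\sup_{u}\EE\big[\omega_u^q\mathbf 1_{\{u\le\tau\}}\big]\le C.
\end{equation}
Moreover, $\PP(\tau<T)=\cO(\eta^\infty)$.
\end{lem}

\begin{proof}
Let $L$ be a continuous local martingale started at $0$. We have
$\sE(L)^q=\sE(4qL)^{1/4}e^{(2q^2-q/2)\av L}$. The maximal inequality for positive
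supermartingales gives $\EE\sup\sE(4qL)^{1/2}\le2$. Hence
\begin{equation}\label{eq:expmart}
\EE\sup_{u\le T}\sE(L)_u^q\le\sqrt2\,\Big(\EE\,e^{(4q^2+|q|)\av L_T}\Big)^{1/2}.
\end{equation}
By \eqref{eq:coef} and the last condition in \eqref{eq:tau},
\[
\int_t^\tau(|\beta|+\kappa^2)\ud u+\av M_T\le C.
\]
The martingale parts in \eqref{eq:P} and \eqref{eq:Lambda} therefore have quadratic variation
at most $C+2\int_t^T\lambda^2\ud u$. Also $P_t$ is bounded above and away from zero. Thus
\eqref{eq:expmart} and Assumption~\ref{as:model}(c) bound the first two terms in
\eqref{eq:mom}. By \eqref{eq:equiv}, $\varphi(X)\le C(P+1/P)^C$ on $[t,\tau]$, which bounds the
third term. The fourth follows from the third, \eqref{eq:Ymom} and the Cauchy--Schwarz
inequality.

It remains to estimate the probability that $\tau$ is triggered by each condition in
\eqref{eq:tau}. Fix $q\ge2$.
\begin{itemize}
\item The first has probability at most $C\delta^{q/2}$ by the BDG inequality, since $c$ and
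$g$ are bounded on $\cZ_0$.
\item The second has probability at most $C\eta^{q/2}$ by \eqref{eq:mom}.
\item The third has probability at most $C\eps^{q/2-1}$ by \eqref{eq:Ymom}.
\item The fourth implies $\sqrt\eta\int_t^T\psi(Y_u)^m\ud u\ge1$, which has probability at most
$C\eta^{q/2}$ by Jensen's inequality and \eqref{eq:Ymom}.
\end{itemize}
As $q$ is arbitrary and $\eps,\delta\le\eta^2$, the lemma follows.
\end{proof}

\subsection{The lower bound}

Let $\Theta=f+\eps\cT F$, where $f\in\cA_0^2$, $F\in\cA^2$ and $\av{\overline F}=0$. The functions
$f$ and $F$ may be polynomials in $(\sqrt\eps,\sqrt\delta)$ with such coefficients. Write
$\Theta_u$ for the value of $\Theta$ along $(u,X_u,Y_u,Z_u)$.

For fixed $(\eps,\delta)$, the integrands in It\^o's formula for $\Theta$ are bounded on
$[t,\tau]$. Moreover $|\Theta_\tau|\le C\varphi(X_\tau)^C(1+\eps\psi(Y_\tau)^C)$, which is bounded
in $L^2$ by \eqref{eq:mom} and \eqref{eq:Ymom}. Since $\PP(\tau<T)=\cO(\eta^\infty)$, we obtain
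\begin{equation}\label{eq:dynkin}
\EE\big[\Theta_T\mathbf 1_{\{\tau=T\}}\big]=\Theta_t+\EE\int_t^\tau Q^h\Theta\ud u+\cO(\eta^\infty).
\end{equation}
If $\Theta=U$ at time $T$, then by \eqref{eq:crude} the left side is
$J(\pi^{(N)})+\cO(\eta^\infty)$. Taking $\Theta=\Psi$ and using \eqref{eq:res} and \eqref{eq:mom},
we find
\begin{equation}\label{eq:lower}
J(\pi^{(N)})=\Psi(t,x,y,z)+\cO(\eta^{N+1})
=\sum_{|\alpha|\le N}\eta_\alpha V^{(\alpha)}+\cO(\eta^{N+1}).
\end{equation}

\subsection{The upper bound}

Let $\pi$ be admissible. Since $\av{M,W}=0$, integration by parts gives
\begin{equation}\label{eq:defl}
\ud(\Lambda X^\pi)=\Lambda(\sigma\pi-\lambda X^\pi)\ud W+\Lambda X^\pi\ud M.
\end{equation}
So $\Lambda X^\pi$ is a positive local martingale, and $\EE[\Lambda_TX_T^\pi]\le xP_t$. For
$\pi=\pi^{(N)}$ it is a true martingale, by \eqref{eq:crude} and \eqref{eq:mom}, and equality
holds. Introduce the Fenchel gap
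\[
\Delta(p,x)=\widetilde U(p)+px-U(x)\ge0.
\]
The variable $\widetilde U(\Lambda_T)$ is integrable by \eqref{eq:mom}. Thus, for every admissible
$\pi$ with $J(\pi)>-\infty$,
\begin{equation}\label{eq:dual}
J(\pi)+\EE\Delta(\Lambda_T,X^\pi_T)\le\EE\widetilde U(\Lambda_T)+xP_t
=J(\pi^{(N)})+\EE\Delta(\Lambda_T,X_T).
\end{equation}

\begin{lem}\label{lem:gap}
We have $\EE\Delta(\Lambda_T,X_T)\le C\eta^{2N+2}$.
\end{lem}

\begin{proof}
By \eqref{eq:P} and \eqref{eq:Lambda},
\[
\zeta:=\log\frac{P_\tau}{\Lambda_\tau}
=\int_t^\tau\big(\beta+\lambda\kappa-\half\kappa^2\big)\ud u+\int_t^\tau\kappa\ud W.
\]
The bounds \eqref{eq:coef} and \eqref{eq:mom} and the BDG inequality give
$\|\zeta\|_{L^4}\le C\eta^{N+1}$.

On $\{\tau=T\}$ we have $P_T=U'(X_T)$. Hence $X_T=-\widetilde U'(P_T)$ and
$U(X_T)=\widetilde U(P_T)+P_TX_T$. By Taylor's formula and Assumption~\ref{as:U},
\begin{align*}
\Delta(\Lambda_T,X_T)&=\widetilde U(\Lambda_T)-\widetilde U(P_T)-\widetilde U'(P_T)(\Lambda_T-P_T)\\
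&\le C\big(P_T+P_T^{-1}+\Lambda_T+\Lambda_T^{-1}\big)^C\zeta^2.
\end{align*}
By the Cauchy--Schwarz inequality and \eqref{eq:mom}, this event contributes at most
$C\eta^{2N+2}$.

On $\{\tau<T\}$, \eqref{eq:crude} gives
$\Delta(\Lambda_T,X_T)\le C\eta^{-C}(\Lambda_T+\Lambda_T^{-1})^C$. By Lemma~\ref{lem:loc}, this event
contributes $\cO(\eta^\infty)$.
\end{proof}

Taking the supremum over $\pi$ in \eqref{eq:dual} proves Theorem~\ref{thm:main}(ii). Combining (ii)
with \eqref{eq:lower} proves (i).

\begin{rem}\label{rem:layer}
For $N\ge1$, part (ii) remains true if $h^{(\alpha)}$ is replaced by $\overline h{}^{(\alpha)}$ for
$|\alpha|=N$. Indeed, by \eqref{eq:quad}, the factor $\eta^{N+1}$ in \eqref{eq:res} and
\eqref{eq:coef} then becomes $e(u)=\eta^{N+1}+\eta^Ne^{-\gamma(T-u)/\eps}$. Lemmas~\ref{lem:loc} and
\ref{lem:gap} use only the bounds $e\le2\eta$ and $\int_t^Te^2\ud u\le C\eta^{2N+2}$. So for $r\ge8$,
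the explicit exposure
\[
\chi(\eta\varphi)\Big(\lambda R+\sqrt\eps\,\overline h{}^{(1,0)}+\sqrt\delta\,\overline h{}^{(0,1)}\Big),
\]
with the corrections \eqref{eq:h1}, loses only $\cO((\eps+\delta)^2)$.
\end{rem}

\begin{rem}\label{rem:cut}
Suppose that an admissible strategy agrees with $\pi^{(N)}$ up to $\tau$ and that its terminal utility
has $L^2$ norm at most $C\eta^{-C}$. By Lemma~\ref{lem:loc}, its expected utility is
$J(\pi^{(N)})+\cO(\eta^\infty)$. This applies to the strategy $\lambda R/\sigma$ without cutoff if the
relative risk aversion of $U$ is bounded above and away from zero. In that case $|H_\xi|\le CH$, so
$R\le Cx$. By \eqref{eq:expmart}, the terminal wealth then has bounded moments of all positive and
negative orders, and $|U(x)|\le C(x+1/x)^C$.
\end{rem}

\subsection{Approximation of optimal strategies}

Let $\pi$ be as in part (iii). By \eqref{eq:dual} and Lemma~\ref{lem:gap},
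$\EE\Delta(\Lambda_T,X_T^\pi)\le C\eta^{2N+2}$.

Put $d=|x-I(p)|$ and $\ell(p)=\sup_{[p/2,2p]}|I'|$. We have
$\Delta(p,x)=\int_{I(p)}^x(p-U'(x'))\ud x'$. On the half of the interval of integration farther from
$I(p)$, we have $|p-U'|\ge\min(p/2,\,d/(2\ell))$. Hence $\Delta\ge\frac14\min(pd,\,d^2/\ell)$, and so
\[
p\,|x-I(p)|\le4\Delta(p,x)+2p\sqrt{\ell(p)\Delta(p,x)}.
\]
Apply this with $p=\Lambda_T$ to both $X_T^\pi$ and $X_T$. By the Cauchy--Schwarz inequality and
\eqref{eq:mom}, the process $L=\Lambda(X^\pi-X)$ satisfies $\EE|L_T|\le C\eta^{N+1}$.

The process $L$ is a continuous local martingale and a supermartingale, with $L_t=0$. For any stopping
time $\vartheta\le T$ we thus have $\EE L_\vartheta\le0$ and $\EE L_\vartheta^-\le\EE|L_T|$. It follows
that $\EE|L_\vartheta|\le2\EE|L_T|$. Let $\vartheta$ be the minimum of $T$ and the first time $|L|$
reaches a level $l>0$. Then $\EE\av L_\vartheta\le l\,\EE|L_\vartheta|$, and Markov's inequality gives
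\begin{equation}\label{eq:weak}
\PP\Big(\sup_u|L_u|\ge l\ \text{ or }\ \av L_T^{1/2}\ge l\Big)\le\frac{4\,\EE|L_T|}{l}
\le\frac{C\eta^{N+1}}{l}.
\end{equation}
By \eqref{eq:defl}, $\av L_T\ge\int_t^T\big(\Lambda\sigma(\pi-\pi^{(N)})-\lambda L\big)^2\ud u$. The random
variable in (iii) is therefore at most
\[
\sup_u\Lambda_u^{-1}\Big(1+\Big(\int_t^T\lambda^2\ud u\Big)^{1/2}\Big)\times
\Big(\sup_u|L_u|+\av L_T^{1/2}\Big).
\]
The first factor has bounded expectation, so it exceeds $\sqrt k$ with probability at most $C/\sqrt k$.
For the second factor, use \eqref{eq:weak} with $l=\half\sqrt k\,\eta^{N+1}$. This proves (iii).

\subsection{The exact utility loss}

We first prove an averaging formula: for every $F\in\cA^4$,
\begin{equation}\label{eq:avg}
\EE\int_t^\tau F\ud u=\cS\av{\overline F}(t,x,z)+\cO(\eta).
\end{equation}
Let $f=\cS\av{\overline F}$ and $\Theta=f+\eps\cT[\Ltx(\lambda)f+F]$. The argument of $\cT$ lies in $\cA^2$
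and its limit has mean zero. Also $\Theta=0$ at time $T$. Formula \eqref{eq:Q0} applied to $\Theta$,
together with \eqref{eq:quad} and $|h-\lambda R|\le C\eta\omega^C$, gives
$|Q^h\Theta+F|\le C\eta\omega^C$. Now \eqref{eq:avg} follows from \eqref{eq:dynkin} and \eqref{eq:mom}.

Assume $r\ge6N+11$, and let $N'=2N+2$, so that $r\ge3N'+5$. Expand $Q^h\Psi_{N'}$ around $h_{N'}$ by
\eqref{eq:quad}, and use \eqref{eq:res} at order $N'$. This yields
\[
\bigg|Q^h\Psi_{N'}-\half\vz_{xx}\Big(\sum_{|\alpha|=N+1}\eta_\alpha h^{(\alpha)}\Big)^2\bigg|
\le C\eta^{2N+3}\omega^C.
\]
By \eqref{eq:reg}, each product $\vz_{xx}h^{(\alpha)}h^{(\alpha')}$ in this expression belongs to $\cA^4$.
Apply \eqref{eq:dynkin} with $\Theta=\Psi_{N'}$, and then \eqref{eq:avg} to each product:
\[
J(\pi^{(N)})=\Psi_{N'}+\half\,\cS\Big[\vz_{xx}\Big\langle\Big(\sum_{|\alpha|=N+1}\eta_\alpha
\overline h{}^{(\alpha)}\Big)^2\Big\rangle\Big]+\cO(\eta^{2N+3}).
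\]
Part (i) at order $N'$ gives $\Vf=\Psi_{N'}+\cO(\eta^{2N+3})$. Subtracting proves (iv) and completes the
proof of Theorem~\ref{thm:main}.\qed

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
By (iv) with $N=0$, the loss equals a nonnegative quadratic form in $(\sqrt\eps,\sqrt\delta)$, up to
$\cO(\eta^3)$. It suffices to show that this form is definite. Suppose that it vanishes at $(e_1,e_2)$.
The Gaussian law in $\cS$ and the law $\Phi$ have full support, so by continuity
\[
e_1\overline h{}^{(1,0)}+e_2\overline h{}^{(0,1)}=0\qquad\text{on }[t,T]\times(0,\infty)\times\cY\times\{z\}.
\]
At time $T$ we have $\Gamma=-(U')^2/U''$. If this were constant, then $1/U'$ would be affine and $U$ would
be logarithmic. Hence $D_1\Gamma(T,\cdot)\not\equiv0$. Also $\theta_y(\cdot,z)\not\equiv0$, because
$\lambda^2(\cdot,z)$ is not constant. Evaluating \eqref{eq:h1} at time $T$ now gives $e_1=0$. Dividing
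$\overline h{}^{(0,1)}$ at time $u$ by $T-u$ and letting $u\uparrow T$ then gives $e_2=0$.
\end{proof}

\section{Conclusion}\label{sec:concl}

For smooth utilities with polynomial bounds and under Assumption~\ref{as:model}, the value function of the
multiscale Merton problem has an asymptotic expansion to every order. The associated strategies are optimal
to twice the order of accuracy of that expansion, and their loss has a computable leading term. The proof
controls an approximate solution along a single wealth process and uses its marginal utility to bound all
competitors, which is why unbounded coefficients can be allowed. We do not claim that the series converges
or that $3N+5$ derivatives are necessary.

\end{document}
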